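\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}

\title{\v{C}ech Persistence Diagrams Determine\\ Three-Dimensional Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are used to compare crystal structures because rigid motions do not change them. We ask the converse question for lattices, that is, for crystals with one atom per primitive cell. The \v{C}ech diagrams of a large ball-shaped sample from a lattice, counted per atom, converge to finite \emph{bulk diagrams}. We prove that two lattices in $\R^3$ with the same bulk diagrams in degrees 0 and 1 are isometric, with no genericity assumption. The dimension is sharp: for every $n\ge4$, these two degrees fail to separate some lattices in $\R^n$. Once degree 2 is added, almost every lattice in $\R^n$ is determined among all lattices in $\R^n$, for every $n$. The three-dimensional result rests on an exact description of degree 1 as single-linkage clustering of lattice vectors. We deduce that reconstruction in $\R^3$ is H\"older continuous on compact families, and that near-optimal fuzzy clustering of these diagrams, given the right number of clusters, recovers the isometry classes as the samples grow.
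\end{abstract}

\section{Introduction}

A descriptor for crystal structures should take the same value on two copies of one structure, and different values on different structures. Persistence diagrams have the first property by construction. \citet{davies} used it to cluster rotated, reflected and translated copies of cubic lattices and carbon allotropes with their fuzzy c-means algorithm for diagrams. A guarantee that such a method classifies structures correctly also needs the second property, which is called \emph{completeness}. There is good reason to doubt it. A diagram is an unordered list of pairs of numbers, with no record of which atoms produced them, and large families of non-isometric point clouds are known to share their 1-persistence diagrams \citep{smith}.

In this paper we show that for lattices in ordinary space nothing is lost. We work with the \v{C}ech filtration of a large finite sample and discard the features caused by its boundary. What remains in degrees 0 and 1 is a list of at most seven points. We prove that this list distinguishes a lattice in $\R^3$ from every other lattice in $\R^3$, up to isometry. The absence of a genericity assumption matters here, because the lattices found in nature are usually highly symmetric.

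We also study higher dimensions. Degrees 0 and 1 are incomplete in every dimension from four onwards, whilst degrees 0, 1 and 2 are complete for almost every lattice in every dimension. Finally, we return to clustering, and prove a consistency result for fuzzy c-means on samples from three-dimensional lattices.

\subsection{Related work}

\textbf{Inverse problems for persistence.} The closest work is by \citet{beers}, who relate the diagrams of a generic finite point cloud to rigidity theory. For Vietoris--Rips persistence they prove identifiability when an associated graph is globally rigid. For \v{C}ech persistence they characterise \emph{local} identifiability. Samples from a lattice are far from generic as point clouds, since their distances repeat, and our results are global.

\medskip\noindent
\textbf{Persistence of periodic sets.} \citet{onus} ask how the diagram of an infinite crystal should be defined and normalised, and \citet{merge} develop a periodic theory in degree 0. Normalised limits of diagrams for stationary point processes were established by \citet{hiraoka}. We compute the limit for a lattice by passing to a field of rational functions, a standard device for ranks over group rings \citep[see][]{elek}. The density fingerprint of \citet{fingerprint} is generically complete for periodic sets in $\R^3$, but it records the volumes of multiply covered regions rather than homology.

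\medskip\noindent
\textbf{Lattice invariants.} Our results parallel the classical ones on the theta series, which lists the lengths of all lattice vectors. It determines every lattice in dimension three \citep{schiemann97}, fails in dimension four \citep{schiemann90}, and determines a generic lattice in every dimension \citep{wolpert}; see \citet{wang} for crystals with several atoms per cell. The births in our degree 1 diagrams are among the \emph{vonorms} of \citet{conway}. They showed that vonorms labelled by their classes modulo 2 determine a three-dimensional lattice, and conjectured the same in general; see also \citet{dutour}. We do not assume that conjecture. A diagram carries no labels, and unlabelled vonorms are already incomplete in dimension three (Appendix~\ref{app:four}). The missing information has to come from the deaths.

\subsection{Our contributions}

\begin{enumerate}[1.]
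\item Our main result is Theorem~\ref{thm:main}: the bulk \v{C}ech diagrams in degrees 0 and 1 separate all isometry classes of lattices in $\R^n$ if and only if $n\le3$.
\item We compute these two diagrams for every lattice (Theorem~\ref{thm:bulk}). Degree 1 reduces to the connected components of a graph whose vertices are lattice vectors.
\item We prove that in each dimension, outside a closed set of measure zero, a lattice is determined among all lattices of that dimension by its bulk diagrams in degrees 0, 1 and 2 (Theorem~\ref{thm:generic}).
\item For lattices in $\R^3$ we prove a H\"older inverse bound on compact families (Corollary~\ref{cor:holder}), and consistency of near-optimal fuzzy clustering when the number of classes is known (Corollary~\ref{cor:cluster}).
\end{enumerate}

\section{Topological preliminaries}

We use homology over $\F$; see \citet{book} for background on persistence. For a finite set $\sigma\subset\R^n$, let $\rho(\sigma)$ be the squared diameter of its smallest enclosing ball. The \v{C}ech complex of a point set at time $t$ consists of its subsets $\sigma$ with $\rho(\sigma)\le t$. Thus $t=4r^2$ in terms of the usual radius $r$, and an edge enters at its squared length. We list only the finite off-diagonal points of a diagram.

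A \emph{lattice} $L\subset\R^n$ is the integer span of a basis of $\R^n$. The \emph{norm} of a vector $v$ means $|v|^2$, and its \emph{class} is $v+2L$. We write $\lambda_1$ for the least non-zero norm. A \emph{sample} of size $N$ consists of the $N$ points of $L$ nearest to some point of $\R^n$, with ties broken arbitrarily.

A non-zero $v\in L$ is \emph{relevant} if $\pm v$ are the only shortest vectors in its class. By the parallelogram law, this is equivalent to
\begin{equation}\label{eq:relevant}
|u|^2+|w|^2>|v|^2\quad\text{whenever } v=u+w \text{ with } u,w\in L\setminus\{0\}.
\end{equation}
Relevant vectors are primitive, they generate $L$, and they form at most $2^n-1$ pairs $\pm v$.

A \emph{triangle} is a set of three distinct lattice points, possibly collinear. Its \emph{sides} are their differences, taken up to sign. Call a triple $(a,b,c)$ of positive numbers \emph{acute} if each is less than the sum of the other two. A triangle whose sides have norms $a,b,c$ enters the filtration at
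\[
\rho(a,b,c)=\begin{cases}4abc/\Delta(a,b,c)&\text{if $(a,b,c)$ is acute,}\\ \max(a,b,c)&\text{otherwise,}\end{cases}
\]
where $\Delta(a,b,c)=2(ab+bc+ca)-a^2-b^2-c^2$. This formula defines a continuous function on all positive triples, which exceeds $\max(a,b,c)$ exactly on the acute ones. There we have $\partial_a\log\rho=(a+b-c)(a+c-b)/(a\Delta)>0$. This gives a monotonicity property that we use repeatedly.
\begin{quote}
\textbf{(M)} The function $\rho$ is non-decreasing in each variable, and increasing any entry of an acute triple strictly increases $\rho$.
\end{quote}

\section{Recovering a lattice from its diagrams}

\subsection{Computing the bulk diagrams}

Let $G_t$ be the graph whose vertices are the pairs $\pm v$ of non-zero lattice vectors with $|v|^2\le t$. Two vertices are adjacent if they are sides of a common triangle with $\rho\le t$. Order all the pairs by norm, breaking ties arbitrarily. For each pair other than the first, let $d(v)$ be the least $t$ at which $\pm v$ is connected in $G_t$ to an earlier pair. Theorem~\ref{thm:bulk} is proven in Appendix~\ref{app:bulk}.

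\begin{thm}\label{thm:bulk}
Let $L\subset\R^n$ be a lattice.
\begin{enumerate}[(i)]
\item For each $k$ there is a finite diagram $\D_k(L)$ such that the degree $k$ \v{C}ech diagram of a sample of size $N$ differs from $N$ copies of $\D_k(L)$ in $O(N^{1-1/n})$ points, all lying in a bounded region. The constant and the region depend on $L$.
\item The diagram $\D_0(L)$ is the single point $(0,\lambda_1)$. The diagram $\D_1(L)$ has one point $(|v|^2,d(v))$ for each relevant pair $\pm v$ other than the first, and no other points.
\end{enumerate}
\end{thm}

We call $\D_k(L)$ the \emph{bulk diagram}. It can be read exactly from one sufficiently large sample, by dividing each multiplicity by $N$ and rounding to the nearest integer.

\subsection{Dimension at most three}

\begin{thm}\label{thm:main}
Let $n\le3$. If two lattices $L,L'\subset\R^n$ satisfy $\D_0(L)=\D_0(L')$ and $\D_1(L)=\D_1(L')$, then they are isometric. For every $n\ge4$, there are non-isometric lattices in $\R^n$ that satisfy both equalities.
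\end{thm}

The proof, given in Appendix~\ref{app:main}, builds a shortest basis $e_1,e_2,e_3$ with norms $\lambda_1,\lambda_2,\lambda_3$. By (M), every point of $\D_1(L)$ lies on or above the curve $b\mapsto\rho(\lambda_1,\lambda_2,b)$. A point on the curve certifies that $L$ contains a particular triangle, and this gives the angle between $e_1$ and $e_2$. A second curve gives the angle between $e_1$ and $e_3$. It remains to fix the rotation of $e_3$ about the axis $e_1$. The remaining births leave at most two possibilities up to isometry, and a death decides between them.

\subsection{Higher dimensions}

\begin{thm}\label{thm:generic}
For every $n$, the cone of positive definite $n\times n$ matrices has a closed subset $E_n$ of measure zero with the following property. If $L$ has a Gram matrix outside $E_n$, then every lattice $L'\subset\R^n$ with $\D_k(L')=\D_k(L)$ for $k=0,1,2$ is isometric to $L$.
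\end{thm}

No assumption is made on $L'$. The idea is that in a generic lattice the circumradius of a triangle identifies its three sides. The triangles visible in the diagrams then supply every linear relation in $L/2L$, which restores the labels on the births. The proof is in Appendix~\ref{app:generic}.

\section{Applications}

\subsection{Lattice structures}

Table~\ref{tab:cubic} evaluates Theorem~\ref{thm:bulk} for the three cubic lattices. Two further examples show why Theorem~\ref{thm:main} is stated for lattices and for the \v{C}ech filtration.

\begin{table}[ht]
\centering
\caption{Bulk diagrams of the cubic lattices, scaled so that $\lambda_1=1$.}\label{tab:cubic}
\smallskip
\begin{tabular}{ll}
\toprule
Lattice & $\D_1(L)$\\ \midrule
Simple cubic & $2\times(1,2)$\\
Face-centred cubic & $5\times(1,4/3)$\\
Body-centred cubic & $3\times(1,3/2)$ and $3\times(4/3,3/2)$\\ \bottomrule
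\end{tabular}
\end{table}

\noindent
\textbf{Several atoms per cell.} The hexagonal close packing has two atoms per primitive cell. Like the face-centred cubic lattice, its Delaunay complex has 6 edges, 8 triangles, 2 tetrahedra and 1 octahedron per atom, entering at times $1$, $4/3$, $3/2$ and $2$. These counts force the same diagrams per atom in every degree.

\medskip\noindent
\textbf{The Vietoris--Rips filtration.} The graph description in Appendix~\ref{app:bulk} also computes the Vietoris--Rips persistent Betti numbers per atom, with $\max(a,b,c)$ in place of $\rho(a,b,c)$. Take a basis of three unit vectors with small inner products, and let $f_1\le f_2\le f_3$ be the numbers $2-2|\langle e_i,e_j\rangle|$ for $i<j$. Every non-zero vector other than the $\pm e_i$ is a sum of two shorter ones, so degree 1 consists of $(1,f_1)$ and $(1,f_2)$. Thus $f_3$ can vary without affecting degrees 0 and 1.

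\subsection{Fuzzy clustering}

For two samples, or for two lattices, let $W^2$ be the sum over degrees 0 and 1 of the squared 2-Wasserstein distances between their diagrams. For lattices we use the bulk diagrams. The next two results are proven in Appendix~\ref{app:cluster}.

\begin{cor}\label{cor:holder}
For every compact set of positive definite $3\times3$ matrices there are $C,\gamma>0$ such that lattices $L,L'$ with Gram matrices $Q,Q'$ in this set satisfy
\[
\min_{U\in \mathrm{GL}_3(\Z)}\|U^\top QU-Q'\|\le C\,W(L,L')^\gamma .
\]
\end{cor}

Now take a sample of size $N$ from each of $L_1,\dots,L_\ell\subset\R^3$, and move each sample by an arbitrary isometry. Let $X_j$ be the pair of diagrams of the $j$th sample. The cost function of \citet{davies}, applied to such pairs, is
\[
J=\sum_{j=1}^\ell\sum_{k=1}^c r_{jk}^2\,W(M_k,X_j)^2 ,
\]
where the centres $M_k$ are pairs of diagrams, $r_{jk}\ge0$ and $\sum_kr_{jk}=1$.

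\begin{cor}\label{cor:cluster}
Suppose that the fixed lattices $L_1,\dots,L_\ell\subset\R^3$ form exactly $c$ isometry classes. For each $N$, choose centres and memberships whose cost is within $o(N)$ of the infimum of $J$. After relabelling the centres, $r_{jk}\to1$ as $N\to\infty$ if $L_j$ is in the $k$th class, and $r_{jk}\to0$ otherwise.
\end{cor}

This is a statement about the cost function. It does not assert that alternating updates reach a near-optimal cost.

\section{Conclusion}

The bulk \v{C}ech diagrams in degrees 0 and 1 form a complete invariant of lattices in dimension three, and in no higher dimension. This gives a rigorous basis for classifying three-dimensional lattices by persistence. We have not determined whether the bulk diagrams in all degrees together separate \emph{every} pair of non-isometric lattices when $n\ge4$. By Theorem~\ref{thm:generic}, any exceptions lie in a closed set of measure zero.

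\appendix

\section{Convergence to the bulk diagrams}\label{app:bulk}

For a locally finite set $P$, let $C(t)$ be the chain complex of its \v{C}ech complex at time $t$, and let $C(t^-)$ be the subcomplex spanned by simplices with $\rho<t$. We start with a standard observation from the Morse theory of \v{C}ech complexes \citep[cf.][]{bauer}, in a form that needs no general position.

\begin{lemma}\label{lem:local}
For $t>0$, the complex $C(t)/C(t^-)$ is a direct sum of complexes $C_B$, one for each closed ball $B$ of squared diameter $t$. Here $C_B$ is spanned by the simplices whose smallest enclosing ball is $B$. If the interior of $B$ meets $P$, then $C_B$ has zero homology.
\end{lemma}

\begin{proof}
Smallest enclosing balls are unique, so a face of a simplex has either the same ball or a smaller value of $\rho$. This gives the splitting. A set $\sigma\subset B$ has smallest enclosing ball $B$ exactly when the convex hull of $\sigma\cap\partial B$ contains the centre. Adding or removing an interior point $p$ does not affect this condition, so coning with $p$ contracts $C_B$.
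\end{proof}

Now take $P=L$. Translations act freely on simplices, so each $C_k(t)$ is a free module of finite rank over the Laurent polynomial ring $\F[L]$. We write $z^v$ for translation by $v$, and $K$ for the field of fractions of this ring. We define $\D_k(L)$ to be the diagram of $t\mapsto H_k(C(t)\otimes K)$, with the tensor product taken over $\F[L]$.

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(i)]
Let $\mu$ be the covering radius of $L$. A large sample lies in a ball of radius greater than $2\mu$ and contains all lattice points in its interior. Every point of this ball is therefore within $3\mu$ of the sample. The centre of any smallest enclosing ball lies in the convex hull of the sample. Hence, by Lemma~\ref{lem:local}, the homology of the sample does not change after time $t_0=36\mu^2$, and from then on it is that of a point. In particular, all births and deaths lie in the finite set of values at most $t_0$ that $\rho$ takes on $L$.

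Consider a homomorphism from $C_k(t)$ to a free $\F[L]$-module, given by a matrix with $a$ columns and rank $b$ over $K$. Restrict it to the simplices of the sample, which span an $\F$-space of dimension $aN+O(N^{1-1/n})$. Choose $b$ columns that are independent over $K$. All their translates are independent over $\F$, so the restriction has rank at least $bN-O(N^{1-1/n})$. Similarly, choose $a-b$ independent kernel vectors and clear their denominators. Their translates supported in the sample show that the nullity is at least $(a-b)N-O(N^{1-1/n})$. The rank is therefore $bN+O(N^{1-1/n})$.

For $s\le t$, the rank of the map $H_k(C(s))\to H_k(C(t))$ equals
\[
\dim C_k(s)-\operatorname{rank}\partial|_{C_k(s)}-\operatorname{rank}\partial|_{C_{k+1}(t)}
+\operatorname{rank}\bigl(C_{k+1}(t)\xrightarrow{\partial} C_k(t)/C_k(s)\bigr).
\]
So each persistent Betti number of the sample is $N$ times that of $C\otimes K$, up to $O(N^{1-1/n})$. It follows that $C(t)\otimes K$ has zero homology for $t\ge t_0$, and that $\D_k(L)$ is finite. Multiplicities in a diagram are alternating sums of four persistent Betti numbers, which gives the claim.
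\end{proof}

Let $\tau(v)$ be the least value of $\rho$ on a triangle with side $v$. Directly from the definition of $d$,
\begin{equation}\label{eq:death}
\tau(v)\le d(v)\le\rho(\sigma)\quad\text{for any triangle $\sigma$ with side $v$ and an earlier side.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(ii)]
The space $C_0(t)\otimes K$ is spanned by the vertex $[0]$, and $\partial[0,v]=(1+z^v)[0]$. The first edge therefore kills $H_0$, which gives $\D_0(L)$.

Put $\xi_v=[0,v]/(1+z^v)$. Then $\xi_{-v}=\xi_v$ and $\partial\xi_v=[0]$. The $\xi_v$ with $|v|^2\le t$ form a basis of $C_1(t)\otimes K$ indexed by the vertices of $G_t$, and the cycles are the combinations whose coefficients sum to zero.

Let $v=u+w$ with $u,v,w\neq0$. The triangles $\{0,u,v\}$ and $\{0,w,v\}$ are congruent, so they enter together. With $A=(1+z^u)(\xi_u+\xi_v)$ and $B=(1+z^w)(\xi_w+\xi_v)$, their boundaries are
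\[
A+z^uB\qquad\text{and}\qquad z^wA+B .
\]
The determinant $1+z^v$ is non-zero, so these boundaries span the same space as $\xi_u+\xi_v$ and $\xi_w+\xi_v$. Every triangle is a translate of one of this form. Hence $H_1(C(t)\otimes K)$ is the reduced homology $\tilde H_0(G_t;K)$, compatibly with inclusions. By the elder rule, its diagram consists of the points $(|v|^2,d(v))$ over all pairs but the first, whichever way ties are broken.

If $v$ violates \eqref{eq:relevant}, then $\{0,u,v\}$ has $\rho=|v|^2$ and a shorter side, so the point of $v$ is on the diagonal. If $v$ is relevant, then \eqref{eq:relevant} says that the closed ball with diameter $[0,v]$ contains no third lattice point. Thus $d(v)\ge\tau(v)>|v|^2$.
\end{proof}

Let $\mathcal Q_M$ be the set of symmetric $n\times n$ matrices with all eigenvalues in $[1/M,M]$. These compact semialgebraic sets exhaust the positive definite cone.

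\begin{lemma}\label{lem:semi}
On $\mathcal Q_M$, the diagram $\D_k$ has a bounded number of points, and is a semialgebraic function of the Gram matrix. It is continuous for the 2-Wasserstein distance.
\end{lemma}

\begin{proof}
Identify each lattice with $\Z^n$. We can choose one $t_0$ for all of $\mathcal Q_M$, and only finitely many translation classes of simplices ever have $\rho\le t_0$. Their values of $\rho$ are semialgebraic in the Gram matrix. The boundary matrices are fixed, so the persistence pairing depends only on the order of these values. This proves the first two claims. Replacing $Q$ by $Q'$ multiplies every value of $\rho$ by $1+O(\|Q-Q'\|)$. Continuity follows from the stability of diagrams under interleavings \citep{chazal} and the bound on the number of points.
\end{proof}

\section{Completeness of degrees 0 and 1}\label{app:main}

\subsection{Dimension at most three}

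Let $L,L'\subset\R^n$ have the same bulk diagrams in degrees 0 and 1, where $n\le3$. By Theorem~\ref{thm:bulk} they have the same $\lambda_1$, which settles $n=1$, and the same multiset of norms of relevant pairs.

Let $n\ge2$. A \emph{short pair} consists of a shortest non-zero vector $e_1$ and a shortest vector $e_2$ outside $\Z e_1$, with signs chosen so that $\alpha=-2\langle e_1,e_2\rangle\ge0$. Then $|e_2|^2$ is the second successive minimum $\lambda_2$, we have $\alpha\le\lambda_1$, and $\Lambda=\Z e_1+\Z e_2$ contains all lattice points in its plane. If $n=3$, let $\lambda_3$ be the least norm outside $\Lambda$. We always order the vectors so that the current short pair comes first. We shall use the following test.
\begin{quote}
\textbf{(R)} Suppose that $v$ is primitive with $|v|^2\le\lambda_1+\lambda_2$, or that $v\notin\Lambda$ with $|v|^2\le\lambda_1+\lambda_3$. Then $v$ is shortest in its class. If the inequality is strict, then $v$ is relevant.
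\end{quote}
To see this, write $v=u+w$ with $u,w\ne0$. In the first case, either $u,w$ are independent and $|u|^2+|w|^2\ge\lambda_1+\lambda_2$, or both are integer multiples of $v$. In the second case one of them lies outside $\Lambda$, so $|u|^2+|w|^2\ge\lambda_1+\lambda_3$. The vectors in the class other than $\pm v$ are the differences $u-w$, of norm $2|u|^2+2|w|^2-|v|^2$, so (R) follows.

In particular $e_2$ is relevant, so $\lambda_2$ is the least birth in $\D_1$ and is the same for both lattices.

\begin{lemma}\label{lem:first}
The lattices $L$ and $L'$ have short pairs with the same $\alpha$.
\end{lemma}

\begin{proof}
Say that a point $(b,t)$ of $\D_1$ is of the \emph{first kind} if $t=\rho(\lambda_1,\lambda_2,b)$. As $t>b$, the triple $(\lambda_1,\lambda_2,b)$ is then acute.

Let $v\neq\pm e_1$ be relevant, of norm $b$. In a triangle with side $v$, the other two sides are either independent or integer multiples of $v$. Either way their norms are at least $\lambda_1$ and $\lambda_2$, in some order. So $d(v)\ge\rho(\lambda_1,\lambda_2,b)$ by \eqref{eq:death}. By (M), if the point of $v$ is of the first kind, then some triangle has side norms exactly $(\lambda_1,\lambda_2,b)$. Two of its sides form a short pair with $\alpha=\lambda_1+\lambda_2-b$.

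Conversely, if a short pair has $\alpha>0$, then $e_1+e_2$ is relevant by (R). Its point is of the first kind, by the lower bound just proven and the upper bound in \eqref{eq:death}.

If there is no point of the first kind, then $\alpha=0$ in both lattices. Otherwise, take the point of the first kind with least birth, and use the short pair that it provides in each lattice.
\end{proof}

This settles $n=2$. From now on $n=3$, and we start from the short pairs chosen in this proof. The relevant vectors of $L$ in $\Lambda$ are, up to sign, $e_1$, $e_2$ and, if $\alpha>0$, $e_1+e_2$. Indeed these are relevant by (R), and the planar lattice $\Lambda$ has no others. A shortest vector outside $\Lambda$ is also relevant. Hence $\lambda_3$ is the least remaining birth, and is the same for both lattices.

Let $\eta$ be the squared distance from $e_2$ to $\R e_1$, so that $3\lambda_1/4\le\eta\le\lambda_2$. Every point in the plane of $\Lambda$ is within squared distance $(\lambda_1+\eta)/4\le\lambda_3/2$ of $\Lambda$. The lattice $L$ is a union of translates of $\Lambda$ at heights $jh$, $j\in\Z$, which we call \emph{layers}. Layer 1 contains a vector of norm at most $h^2+\lambda_3/2$, so
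\begin{equation}\label{eq:height}
h^2\ge\lambda_3/2 .
\end{equation}
Thus every vector of norm less than $2\lambda_3$ lies in layer $0$ or $\pm1$. In particular, any $e_3\notin\Lambda$ of norm $\lambda_3$ completes a basis. We choose its sign so that $\beta=-2\langle e_1,e_3\rangle\ge0$, and call $e_1,e_2,e_3$ a \emph{short basis}. Again $\beta\le\lambda_1$.

\begin{lemma}\label{lem:second}
The lattices $L$ and $L'$ have short bases with the same $\alpha$ and the same $\beta$. For these bases, $e_1+e_2$ (if $\alpha>0$) and $e_1+e_3$ (if $\beta>0$) each give the same point of $\D_1$ in both lattices.
\end{lemma}

\begin{proof}
Say that a point $(b,t)$ is of the \emph{second kind} if $b\ge\lambda_3$ and $t=\rho(\lambda_1,\lambda_3,b)$. The triple $(\lambda_1,\lambda_3,b)$ is then acute.

We first account for the vectors in $\Lambda$. The point of $e_1+e_2$, when present, is of the first kind and is the same in both lattices. The point of $e_2$ is of the second kind exactly when $\lambda_2=\lambda_3$ and $d(e_2)=\rho(\lambda_1,\lambda_2,\lambda_2)$. Since we chose the least birth in Lemma~\ref{lem:first}, this happens exactly when $\lambda_2=\lambda_3$ and $\alpha=\lambda_1$. So the points of the second kind that come from vectors outside $\Lambda$ are the same in both lattices.

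A triangle with a side $v\notin\Lambda$ has a second side $w\notin\Lambda$. Hence $d(v)\ge\rho(\lambda_1,\lambda_3,|v|^2)$. If a short basis has $\beta>0$, then (R) and \eqref{eq:death} show that $e_1+e_3$ gives a point of the second kind. So if no vector outside $\Lambda$ gives such a point, then $\beta=0$ in both lattices.

Otherwise fix one such point, with birth $b$. By (M), each lattice contains vectors $v=u+w$ with $v,w\notin\Lambda$ and $(|u|^2,|w|^2,|v|^2)=(\lambda_1,\lambda_3,b)$. All three norms are less than $2\lambda_3$. So $v$ and $w$ lie in layers $\pm1$, and $u$ lies in an even layer, which must be $\Lambda$. The isometries of a planar lattice act transitively on its shortest vectors. We may therefore replace the short pair by one with $e_1=u$ and the same $\Lambda$ and $\alpha$. Taking $e_3=w$ gives $\beta=\lambda_1+\lambda_3-b$ in both lattices.

For the final bases, the points of $e_1+e_2$ and $e_1+e_3$ are of the first and second kind respectively. Their births agree in the two lattices, and hence so do their deaths.
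\end{proof}

The two Gram matrices now differ at most in $x=2\langle e_2,e_3\rangle$. We write $x'$ for its value in $L'$, and put
\[
S=\lambda_2+\lambda_3,\qquad m=\min(\alpha,\beta),\qquad \kappa=\lambda_1-\max(\alpha,\beta)\ge0 .
\]

\begin{lemma}\label{lem:classes}
The least norms in the classes of $e_2+e_3$ and $e_1+e_2+e_3$ are respectively
\[
f(x)=S-|x|\qquad\text{and}\qquad g(x)=S+\kappa-|x-m| .
\]
The first class contains a relevant vector if $x>0$, or if $x<0$ and $m<\lambda_1$, but not if $x=0$. The second contains the relevant vector $e_1+e_2+e_3$ if $x<m$ and $m>0$, and contains none if $x=m$.
\end{lemma}

\begin{proof}
Vectors in these classes have the form $k_1e_1+k_2e_2+k_3e_3$, with $k_2,k_3$ odd and the parity of $k_1$ prescribed. For $k_3=1$ the norm is
\[
h^2+(k_2+\theta)^2\eta+(k_1+\varphi_{k_2})^2\lambda_1
\]
for some real numbers $\theta$ and $\varphi_{k_2}$. Since $e_3$ is shortest in its layer, $\theta^2\eta\le(\lambda_1+\eta)/4<\eta$, so $|\theta|<1$. A suitable $k_2=\pm1$ and $k_1$ then give norm at most $h^2+\eta+\lambda_1$. If $|k_2|\ge3$, the norm exceeds $h^2+4\eta$, which is larger. If $|k_3|\ge3$, the norm is at least $9h^2$, which is also larger by \eqref{eq:height}. Up to sign, the shortest vectors are therefore among
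\begin{align}
|ke_1+e_2+e_3|^2&=S+x+k^2\lambda_1-k(\alpha+\beta),\label{eq:plus}\\
|ke_1+e_2-e_3|^2&=S-x+k^2\lambda_1-k(\alpha-\beta).\label{eq:minus}
\end{align}
Over even $k$, both are least at $k=0$. The minimiser is unique, except in \eqref{eq:plus} when $\alpha=\beta=\lambda_1$. Over odd $k$, expression \eqref{eq:plus} has minimum $S+\kappa+(x-m)$ at $k=1$, uniquely so if $\alpha+\beta>0$. Expression \eqref{eq:minus} has minimum $S+\kappa-(x-m)$ over odd $k$. Comparing these values proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n=3$]
Consider the five non-zero classes not covered by Lemma~\ref{lem:classes}. By (R), the vectors $e_1,e_2,e_3$ are relevant. The class of $e_1+e_2$ contains a relevant vector exactly when $\alpha>0$, since for $\alpha=0$ both $e_1\pm e_2$ are shortest in it. The same holds for $e_1+e_3$ and $\beta$. These five classes thus contribute the same norms in both lattices. Hence the multiset $\mathcal N$ of norms of relevant pairs in the two remaining classes is also the same.

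\emph{Case 1: $m=0$.} If $x=0$ then $\mathcal N$ is empty. Otherwise its least element is $S-|x|$. So $|x|=|x'|$. Negating $e_2$ (if $\alpha=0$) or $e_3$ (if $\beta=0$) changes the sign of $x$ and no other entry of the Gram matrix, so the lattices are isometric.

\emph{Case 2: $m>0$ and $\kappa=0$.} Replacing $e_2$ by $-e_1-e_2$ (if $\alpha=\lambda_1$), or $e_3$ by $-e_1-e_3$ (if $\beta=\lambda_1$), gives a short basis with the same $\alpha,\beta$ and with $m-x$ in place of $x$. We may therefore assume $x,x'\ge m/2$. Then the least element of $\mathcal N$ is $S-x=S-x'$.

\emph{Case 3: $m>0$ and $\kappa>0$.} By Lemma~\ref{lem:classes}, $\mathcal N$ is non-empty. If it has one element, then either $x=0$ and this element is $S+\kappa-m$, or $x\ge m$ and it is $S-x\le S-m$. This determines $x$.

Suppose that $\mathcal N$ has two elements and that $x\ne x'$. The pair $(|x|,|x-m|)$ determines $x$, so we must have
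\[
f(x)=g(x')\ne g(x)=f(x').
\]
It follows that $|x|+|x-m|=|x'|+|x'-m|$. So either $x,x'\in[0,m]$, or $x'=m-x$. The latter would give $g(x')=f(x)+\kappa$, which is impossible. Both classes contain relevant vectors, so in fact $x,x'\in(0,m)$.

Put $b=S-x$. Since $0<x<\lambda_1$, we have $\lambda_3<b<S$. Remove from $\D_1$ the points of $e_1+e_2$ and $e_1+e_3$, which agree in the two lattices. Exactly one point with birth $b$ remains. It belongs to $e_2-e_3$ in $L$, and to $v=e_1+e_2+e_3$ in $L'$. The triple $(\lambda_2,\lambda_3,b)$ is acute, so by (M)
\[
T:=\rho(\lambda_2,\lambda_3,b)<\rho(\lambda_2,\lambda_3,S)=S .
\]
In $L$ the death of this point is at most $T$, by \eqref{eq:death}. We obtain a contradiction by showing that $\tau(v)>T$ in $L'$.

Let $v=u+w$ in $L'$ with $u,w\ne0$. If one summand lies in $\Z e_1$, the other is $ke_1+e_2+e_3$ with $k\ne1$. By \eqref{eq:plus} its norm is at least $S+x'$, so the triangle has $\rho>T$. Otherwise we may assume $u\notin\Z e_1$ and $w\notin\Lambda$, so that $|u|^2\ge\lambda_2$ and $|w|^2\ge\lambda_3$. By (M) the triangle has $\rho>T$ unless both are equalities. If they are, then $u$ and $w$ are relevant by (R). Their classes are non-zero, differ from the class of $e_1$, and sum to the class of $v$. Up to signs, this leaves
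\[
\{u,w\}=\{e_2,\,e_1+e_3\}\qquad\text{or}\qquad\{u,w\}=\{e_3,\,e_1+e_2\}.
\]
In both cases $|u|^2+|w|^2\ge S+\kappa>S$, contrary to the two equalities. So $\tau(v)>T$, and we conclude that $x=x'$.
\end{proof}

\subsection{Dimension at least four}\label{app:four}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n\ge4$]
For $x\in\{1,2\}$, let $\Gamma_x$ be the lattice with Gram matrix
\[
\begin{pmatrix}5&-2&-2\\-2&5&x/2\\-2&x/2&5\end{pmatrix}.
\]
The determinants are $351/4$ and $88$. All eigenvalues exceed 2, and the vectors $e_i\pm e_j$ with $i\neq j$ have norm at least 6. So the given basis is short, with $\alpha=\beta=4$ and $\kappa=1$. By (R) and Lemma~\ref{lem:classes}, the relevant pairs have norms $5,5,5,6,6,8,9$ for both values of $x$.

Form the orthogonal sums $H_x=\Gamma_x\oplus\Z^{n-4}$ and $L_x=\Z e\oplus H_x$, where $|e|^2=\varepsilon<1$. By \eqref{eq:relevant}, the relevant vectors of an orthogonal sum are those of its summands. Choose $\varepsilon$ so small that $\tau(v)>|v|^2+\varepsilon$, computed in $H_x$, for every relevant $v\in H_x$ and both values of $x$.

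For such a $v$, consider a triangle $\{0,v,y+ke\}$ in $L_x$, where $y\in H_x$. If $y\notin\{0,v\}$, orthogonal projection to $H_x$ shows that $\rho>|v|^2+\varepsilon$. If $y\in\{0,v\}$, then $k\ne0$ and $\rho=|v|^2+k^2\varepsilon$. By \eqref{eq:death}, $d(v)=|v|^2+\varepsilon$. Thus $\D_0(L_x)$ and $\D_1(L_x)$ depend only on $\varepsilon$ and on the norms of the relevant pairs, so they agree for $x=1$ and $x=2$. The two lattices have different determinants, so they are not isometric.
\end{proof}

\section{Generic completeness}\label{app:generic}

Let $\nu(t)$ be the number of deaths at $t$ in $\D_1(L)$ plus the number of births at $t$ in $\D_2(L)$. By the long exact sequence of a pair, $\nu(t)$ is the dimension of the second homology of $(C(t)/C(t^-))\otimes K$. Translations permute the balls in Lemma~\ref{lem:local} freely, so
\begin{equation}\label{eq:nu}
\nu(t)=\sum_B\dim H_2(C_B),
\end{equation}
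where $B$ runs over the balls of squared diameter $t$ up to translation by $L$. Call a triangle \emph{visible} if it is acute, its sides are relevant, and it enters at a time $t$ with $\nu(t)>0$. The classes of the three sides of any triangle sum to zero in $L/2L$.

\begin{lemma}\label{lem:visible}
Suppose that every non-zero class of $L$ contains a relevant vector.
\begin{enumerate}[(i)]
\item If $H_2(C_B)\ne0$, then every triangle in $C_B$ is visible. In particular, if $\nu(t)>0$ then a visible triangle enters at $t$.
\item Every $\F$-linear relation among the classes of the relevant pairs is a sum of relations given by visible triangles.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:local}, $B$ has no lattice point in its interior. Let $r$ be its radius, let $p\neq p'$ be lattice points on $\partial B$, and let $y$ be in the class of $p-p'$. The two lattice points $(p+p'\pm y)/2$ have mean squared distance $r^2+(|y|^2-|p-p'|^2)/4$ from the centre. Hence $p-p'$ is shortest in its class, and so is relevant. If a triangle in $C_B$ were not acute, one of its sides would be a diameter of $B$. That side is relevant, so $B$ could contain no third lattice point, which is absurd.

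(ii) Let $\bar C(t)$ be the quotient complex with one generator for each translation class of simplices. Its 1-chains are sums of pairs $\pm v$, and the boundary of a triangle is the sum of its sides. Over all times, 1-chains modulo boundaries form $L/2L$, because the triangles impose exactly the additivity of $v\mapsto[\pm v]$. Moreover, $\bar C(t)/\bar C(t^-)$ is the direct sum of the complexes $C_B$ in \eqref{eq:nu}.

Let $\zeta$ be a sum of relevant pairs that vanishes in $L/2L$, and let $V$ be the span of the boundaries of visible triangles. The values of $\rho$ are discrete, so there is a least $t\ge0$ for which $\zeta+\omega=\partial\psi$ with $\omega\in V$ and $\psi\in\bar C_2(t)$. Suppose that $t>0$. The chain $\partial\psi$ is a sum of relevant pairs, each a side of a triangle with $\rho\le t$. Since $\tau(v)>|v|^2$ for relevant $v$, all of them have norm less than $t$. So $\psi$ is a cycle in $\bar C(t)/\bar C(t^-)$. By (i), it is the sum of some visible triangles, a boundary, and a chain in $\bar C_2(t^-)$. This contradicts the choice of $t$. Hence $t=0$ and $\zeta\in V$.
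\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Suppose first that the entries $Q_{ij}$, $i\le j$, of a Gram matrix $Q$ of $L$ are algebraically independent over $\mathbb Q$. Then $|u|^2=|v|^2$ only for $u=\pm v$. So every non-zero class contains a relevant pair, and these $2^n-1$ pairs have distinct norms. Let $L'$ have the same bulk diagrams in degrees 0, 1 and 2. By Theorem~\ref{thm:bulk}, its relevant pairs have the same $2^n-1$ norms. Matching norms, and sending zero to zero, defines a bijection $\iota:L'/2L'\to L/2L$.

\emph{The map $\iota$ is linear.} Take a visible triangle of $L'$ with side norms $a,b,c$. The two lattices have the same function $\nu$. By Lemma~\ref{lem:visible}(i), $L$ has a visible triangle with side norms $a_0,b_0,c_0$ that enters at the same time. Thus
\[
abc\,\Delta(a_0,b_0,c_0)=a_0b_0c_0\,\Delta(a,b,c).
\]
All six numbers are norms of relevant vectors of $L$, and so are integer linear forms in the entries of $Q$. By algebraic independence, the equation is an identity of polynomials. The forms $a_0,b_0,c_0$ are linearly independent, as they come from a non-collinear triangle. Since $\Delta(0,b_0,c_0)=-(b_0-c_0)^2$, the form $a_0$ does not divide $\Delta(a_0,b_0,c_0)$. It is therefore proportional to one of $a,b,c$. Proportional forms come from parallel vectors, and relevant vectors are primitive, so $a_0$ equals one of $a,b,c$. The same holds for $b_0$ and $c_0$, so the two triples coincide. Thus $\iota$ preserves the relation given by each visible triangle of $L'$, and it is linear by Lemma~\ref{lem:visible}(ii).

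\emph{The lattices have the same norms.} Identify the classes using $\iota$. For each class $\sigma$ put $\vartheta_\sigma(q)=\sum_{v\in\sigma}q^{|v|^2}$, and define $\vartheta'_\sigma$ likewise for $L'$. Pairs of vectors in $\sigma$ can be written uniquely as $(u+w,u-w)$ with $u,w\in L$ and $u+w\in\sigma$. This gives the classical duplication formula for theta series,
\begin{equation}\label{eq:dup}
\vartheta_\sigma(q)^2=\sum_{\pi\in L/2L}\vartheta_\pi(q^2)\,\vartheta_{\sigma+\pi}(q^2),
\end{equation}
and the same formula for $L'$. The series $\vartheta_\sigma$ and $\vartheta'_\sigma$ have the same lowest term. Its exponent is the least norm $\mu_\sigma$ in the class, and its coefficient is 1 for $\sigma=0$ and 2 otherwise. Suppose that the two families differ. Let $R$ be the least exponent at which they do, and let $\sigma$ be a class where this happens. Then $R>\mu_\sigma$, so the left sides of \eqref{eq:dup} for $L$ and $L'$ differ at the exponent $R+\mu_\sigma<2R$. The right sides agree below $2R$, a contradiction.

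\emph{The lattices are isometric.} This step is the generic rigidity of the theta series due to \citet{wolpert}, and we include the short argument. The entries of a Gram matrix $Q'$ of $L'$ are rational combinations of norms. So $Q'=\Phi(Q)$ for a rational linear map $\Phi$ on symmetric matrices. Let $\Phi^*$ be its adjoint for the trace pairing. By independence of the entries of $Q$, an equality $y^\top Q'y=p^\top Qp$ with $y,p\in\Z^n$ forces $\Phi^*(yy^\top)=pp^\top$. As the lattices have the same norms, $\Phi^*$ maps the set $\{yy^\top:y\in\Z^n\}$ onto itself. It therefore maps the closed convex cone generated by this set, the positive semidefinite cone, onto itself. Every such linear map has the form $Y\mapsto UYU^\top$ with $U$ invertible \citep{schneider}. Then $U\Z^n=\Z^n$ and $Q'=U^\top QU$.

\emph{The exceptional set.} We have shown that the set $E$ of Gram matrices for which the conclusion fails has measure zero. Suppose that $Q\in\mathcal Q_M$. Any lattice with the same diagrams has the same $\lambda_1$, and is generated by relevant vectors of bounded norm. By Mahler's compactness criterion, it has a Gram matrix in some $\mathcal Q_{M'}$, with $M'$ depending only on $M$ and $n$. Only finitely many elements of $\mathrm{GL}_n(\Z)$ can take a matrix in $\mathcal Q_M$ to one in $\mathcal Q_{M'}$. By Lemma~\ref{lem:semi} and the Tarski--Seidenberg theorem, $E\cap\mathcal Q_M$ is semialgebraic. The closure of a semialgebraic set of measure zero has measure zero, so we can take $E_n$ to be the closure of $E$.
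\end{proof}

\section{Stability and clustering}\label{app:cluster}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
We may assume that the compact set is $\mathcal Q_M$. On $\mathcal Q_M\times\mathcal Q_M$ the minimum on the left can be restricted to finitely many $U$, so it is a continuous semialgebraic function $F$. The function $W$ is continuous and semialgebraic by Lemma~\ref{lem:semi}. By Theorem~\ref{thm:main}, $F$ vanishes wherever $W$ does. For two such functions on a compact semialgebraic set, the \L ojasiewicz inequality \citep[Section~2.6]{bcr} gives $F\le CW^\gamma$ for some $C,\gamma>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
By Theorem~\ref{thm:bulk}(i), $X_j$ is at distance $o(\sqrt N)$ from $N$ copies of the bulk diagrams of $L_j$. Taking $N$ copies of two diagrams multiplies their squared Wasserstein distance by $N$, because transport problems with integer masses have integer optimal solutions. Hence
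\[
W(X_i,X_j)/\sqrt N\longrightarrow W(L_i,L_j).
\]
By Theorem~\ref{thm:main}, the limit is zero exactly when $L_i$ and $L_j$ are isometric.

Using one $X_j$ from each class as a centre gives cost $o(N)$, so the chosen solution also has cost $o(N)$. Each $j$ has $r_{jk}\ge1/c$ for some $k$, and that centre is within $o(\sqrt N)$ of $X_j$, and so of its whole class. Different classes are at distance at least $\delta\sqrt N$ for some $\delta>0$ and all large $N$. There are $c$ classes and $c$ centres, so each centre is close to exactly one class. If $L_j$ is not in the class of $M_k$, then $W(M_k,X_j)\ge\delta\sqrt N/2$ for large $N$. The bound $J=o(N)$ now forces $r_{jk}\to0$.
\end{proof}

\end{document}
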